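# Computational Sufficiency and the Limits of Measuring Cross-Sectional Dependence in Large Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponent of cross-sectional dependence describes how many of the $N$ units in a panel load on a common factor. Aggregate autocovariances determine it only if the size of the loadings is known. This paper establishes when it can be estimated if both that size and the ordering of the units are unknown. The main result is a computational form of sufficiency. Below the threshold of principal components, a Gaussian one-factor panel can be regenerated from the $N$ regression coefficients of the units on a filtered cross-sectional average, using nothing about the loading distribution except its mean. Under a planted clique conjecture, no polynomial-time test can distinguish the copy from a real panel. Polynomial-time inference on the loading distribution thus reduces to scalar deconvolution, constants included. We deduce matching upper and lower thresholds for testing dependence, estimating its exponent, estimating each higher moment of the loadings, and counting the loaded units. For exponents above one half these thresholds form an infinite hierarchy. A linear-time estimator attains the threshold for the exponent, and it is consistent in a region where principal components fail.

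## 1 Introduction

A test of cross-sectional independence says little once it has rejected. Bailey, Kapetanios and Pesaran (2016) therefore proposed reporting an exponent $\alpha$, defined so that about $N^\alpha$ of the $N$ units load on a common factor. They estimate it from the variance of the cross-sectional average $\bar x_t$. Gao, Pan, Yang and Zhang (2019), hereafter GPYZ, use a lagged autocovariance of $\bar x_t$ in order to remove the contribution of the errors.

The factor contributes a term of order $\kappa N^{2\alpha-2}$ to either moment, where $\kappa$ is the squared size of a nonzero loading. The extent of the dependence is thus confounded with its intensity. GPYZ give a marginal estimator for known intensity and a joint estimator for unknown intensity. The joint estimator locates a break in the averages over the first $n$ units, so it needs the loaded units to be listed first. Such a list is rarely available.

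Later methods avoid the list by estimating individual loadings. Bailey, Kapetanios and Pesaran (2021) count significant regression coefficients. Uematsu and Yamagata (2023) and Chen and Lam (2024) start from a consistent estimate of the factor space; see also Bai and Ng (2023). Dependence can, however, be visible in the aggregate when individual loadings are insignificant and principal components are uninformative (Onatski, 2012). Two questions arise in this region. Is measuring the dependence harder than testing for it? And what is lost by building inference on the cross-sectional average?

This paper makes three contributions.

1. We construct a joint estimator of extent and intensity that needs no ordering and takes $O(NT)$ operations. It allows unknown weak cross-sectional correlation in the errors (Theorem 1).

2. We prove that regression on the filtered average is sufficient for polynomial-time inference on the loading distribution (Theorem 2). The panel is computationally equivalent to $N$ independent observations, each a loading plus Gaussian noise. This even gives the exact optimal error of polynomial-time tests (Proposition 1).

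3. We obtain matching lower bounds (Theorem 3). For $\alpha>1/2$, measuring needs polynomially more signal than testing, and counting needs polynomially more than measuring, when time is polynomial. We also determine where the obstacle is computational and where it is statistical.

The computational lower bounds are conditional on planted clique conjectures. The upper bounds and the statistical lower bounds are unconditional.

Reductions from planted clique to sparse low-rank models go back to Berthet and Rigollet (2013), Ma and Wu (2015) and Gao, Ma and Zhou (2017). The closest work is Bresler and Jiang (2023). From a partite planted clique conjecture, they find the threshold for distinguishing a planted dense subgraph from a homogeneous graph with the same mean. That is the graph analogue of the second level of our hierarchy, for one pair of hypotheses, and their degree variance test is the analogue of our statistic $D_2$. Related gaps have been shown for low-degree polynomials, or under low-degree conjectures, by Schramm and Wein (2022), Rush, Skerman, Wein and Yang (2023) and Li (2026). Scalar Gaussian channels are known to govern first-order algorithms (Celentano, Montanari and Wu, 2020). Theorem 2 applies to all polynomial-time algorithms, and it uses one simulator for a nonparametric class of loading distributions.

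Section 2 states the model. Section 3 gives the estimators and the theorems, Section 4 works through two examples, and Section 5 concludes. The theorems are proved in Appendix A. The lemmas are stated in Appendix B and proved in Appendix C.

## 2 The model

We observe the $N\times T$ matrix $X$ with entries
$$
x_{it}=\beta_if_t+u_{it},\qquad \beta_i=\sqrt\kappa\,v_i. \tag{2.1}
$$
Here $T=[N^\gamma]$ and $\kappa=N^{-b}$, with $\gamma>0$ and $b\ge0$ fixed. The loadings, the factor and the errors are independent of one another. We write $x_t$ and $u_t$ for the vectors at date $t$, and $\mathbf 1$ for the vector of ones.

**Assumption 1.** The $u_t$ are i.i.d. $N(0,\Sigma)$. The eigenvalues of $\Sigma$ lie between two positive constants.

**Assumption 2.** The $v_i$ are i.i.d. With probability $N^{\alpha-1}$, where $0<\alpha\le1$, $v_i$ is drawn from a fixed law $G$. Otherwise it is zero. The law $G$ has a nonzero mean and finite moments of all orders.

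**Assumption 3.** The factor is a centred stationary Gaussian process with unit variance and bounded spectral density. We put $\varphi_\tau=\mathbb E f_tf_{t+\tau}$ and $\Gamma=(\varphi_{t-t'})_{t,t'\le T}$.

Algorithms may be randomised. They use exact real arithmetic and can draw uniform and normal variables. Model parameters are taken to be computable, and loading laws samplable, in polynomial time. Two sequences of laws are *indistinguishable* if the rejection probabilities of every polynomial-time test under the two laws differ by $o(1)$.

**Assumption 4.** Let $n_1,n_2\to\infty$ be polynomially related, and let $k_j\le n_j^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$. Under the null, an $n_1\times n_2$ matrix consists of independent fair bits. Under the alternative, a random $k_1\times k_2$ submatrix is overwritten with ones.

(a) The two laws are indistinguishable when the planted rows and columns are chosen uniformly.

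(b) They are also indistinguishable when the rows form $k_1$ known groups of equal size and one row is chosen uniformly from each group.

Some comments on these assumptions are in order.

1. Assumptions 1–3 are a Gaussian one-factor version of the setting of Theorem 3 in GPYZ. The differences are that the loaded units are in random positions and that the intensity may decrease with $N$.

2. Assumption 4 is used only for computational lower bounds. Its parts are the bipartite and the $k$-part bipartite planted clique conjectures of Brennan and Bresler (2020, Conjecture 2.3). When $T=N$, part (a) can be replaced throughout by the ordinary planted clique conjecture. This states that $G(n,1/2)$ is indistinguishable from the same graph with a planted clique of size at most $n^{1/2-\varepsilon}$.

Besides $\alpha$, we consider the number of loaded units and the concentration indices
$$
K=\#\{i:\beta_i\ne0\},\qquad H_p=\frac{\sum_i\beta_i^p}{(\sum_i\beta_i)^p}.
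$$
Both $K$ and $1/H_2$ are of order $N^\alpha$. The thresholds are expressed through
$$
a=\max(\alpha-\tfrac12,0),\qquad \nu=\gamma-b+\min(0,2a-b),\qquad \nu^*=\gamma-b+\min(0,\alpha-b). \tag{2.2}
$$
For $\alpha>1/2$, $N^\nu$ is the squared signal-to-noise ratio in the regression of one loaded unit on $\bar x_t$. The quantity $N^{\nu^*}$ is the same ratio when the average runs over the loaded units only. We always have $\nu\le\nu^*$.

## 3 The estimation method

Fix a lag $\tau\ge1$. Cut the sample into blocks of $2\tau$ dates. For a given $p\ge1$, divide the blocks into $p$ consecutive groups of equal size, discarding any remainder. Let $\mathcal T_l$ contain the first $\tau$ dates of every block in group $l$, and let $n=|\mathcal T_l|$. Define
$$
D_p=\sum_{i=1}^N\prod_{l=1}^p\Big(\frac1n\sum_{t\in\mathcal T_l}x_{it}\,\bar x_{t+\tau}\Big). \tag{3.1}
$$

### 3.1 The marginal estimator

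The statistic $D_1/N$ is an autocovariance of $\bar x_t$. When $\kappa$ is known, put
$$
\hat\alpha=\frac12+\frac{\log(|D_1|/\kappa)}{2\log N}.
$$
Apart from the choice of dates and a normalising constant, this is the marginal estimator of GPYZ.

### 3.2 The joint estimator

GPYZ use the covariances between the individual units and the average to estimate an asymptotic variance. These covariances also separate extent from intensity, even when each of them is dominated by noise. Put
$$
\hat H_p=\frac{D_p}{D_1^p},\qquad \tilde\alpha=-\frac{\log|\hat H_2|}{\log N},\qquad \tilde\kappa=|D_1|\,N^{1-2\tilde\alpha}.
$$
These estimators do not depend on the ordering of the units.

### 3.3 Counting the loaded units

Use the split with $p=2$. For a unit vector $\omega$, let
$$
c(\omega)=\frac1n\sum_{t\in\mathcal T_2}x_t\,(\omega'x_{t+\tau}),\qquad \sigma^2(\omega)=\frac1{n^2}\sum_{t\in\mathcal T_2}(\omega'x_{t+\tau})^2 .
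$$
In the spirit of Bailey, Kapetanios and Pesaran (2021), we count the units $i$ for which $|c_i(\omega)|>\sigma(\omega)\log N$ for some $\omega$ in a given list.

The count $\hat K$ uses $N^{-1/2}\mathbf 1$ and the $N$ coordinate vectors. It takes polynomial time. The count $\hat K^*$ uses $\hat\omega_1,\dots,\hat\omega_N$, where $\hat\omega_k$ maximises $|\sum_{t\in\mathcal T_1}(\omega'x_t)(\omega'x_{t+\tau})|$ over the normalised indicators of sets of $k$ units. It requires an exhaustive search.

### 3.4 Asymptotic properties

**Theorem 1.** *Let Assumptions 1–3 hold, with $\varphi_\tau\neq0$. In (i)–(iii), let $\alpha>1/2$.*

*(i) If $\nu>-2a$, then $\hat\alpha-\alpha=O_P(1/\log N)$. The test that rejects $\beta=0$ when $|D_1|>T^{-1/2}\log N$ has vanishing error probabilities.*

*(ii) If $\nu>-a$, then $\tilde\alpha-\alpha=O_P(1/\log N)$ and $\log(\tilde\kappa/\kappa)=O_P(1)$.*

*(iii) If $p\ge2$, $\nu>-2a/p$ and $G$ has a nonzero $p$th moment, then $\hat H_p/H_p\to1$ in probability.*

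*(iv) If $\nu>0$, then $\hat K/K\to1$ in probability. If $\beta=0$, then $\Pr(\hat K=0)\to1$.*

*(v) If $\nu^*>0$, then $\hat K^*/K\to1$ in probability.*

For $\alpha\le1/2$ we have $a=0$. Part (iv) then supplies both a test and the consistent estimator $\log\hat K/\log N$.

The main theorem concerns a nonparametric class of loading laws. Put $\ell=[\log^2N]$. Fix a sequence $\rho=N^{\alpha-1+o(1)}$ in $(0,1]$, and put $s=\sqrt N\rho$. Let $\mathcal P$ be the class of laws $\Pi=\Pi_N$ of $v_i$ such that
$$
|v_i|\le\ell,\qquad \mathbb Ev_i=\rho,\qquad \mathbb E|v_i|\le\ell\rho. \tag{3.2}
$$
We call $\Pi$ *log-convex* in two cases. The first is that it is a point mass. The second is that it is supported on $\{0,c,\dots,\ell c\}$ for some $c=c_N\in(0,1]$, and the ratios $t_d=\Pi\{dc\}/\Pi\{(d-1)c\}$ satisfy $0<t_d\le2/3$ and $t_{d+1}\ge(1+\ell^{-3})t_d$.

Let $P=I-\mathbf 1\mathbf 1'/N$ and $\bar x=(\bar x_1,\dots,\bar x_T)'$. Define
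$$
\hat f=\Gamma(I+\kappa s^2\Gamma)^{-1}\bar x,\qquad \hat y=\frac{PX\hat f}{\|\hat f\|}+\frac{z_*}{\sqrt N}\mathbf 1, \tag{3.3}
$$
where $z_*$ is an auxiliary standard normal variable. Thus $\hat y$ consists of the centred and rescaled slopes of the units on the filtered average. We compare it with the scalar experiment
$$
y_i=\eta(v_i-\rho)+z_i,\quad i=1,\dots,N,\qquad \eta^2=\kappa^2s^2\operatorname{tr}\{\Gamma^2(I+\kappa s^2\Gamma)^{-1}\}, \tag{3.4}
$$
in which the $z_i$ are independent standard normal variables.

**Theorem 2 (computational sufficiency).** *Let Assumptions 1 and 3 hold with $\Sigma=I$, and let the $v_i$ be i.i.d. from $\Pi\in\mathcal P$.*

*(i) If $\gamma+2a<2b$, the total variation distance between the laws of $\hat y$ and $y$ tends to zero.*

*Suppose now only that $\nu<0$. There is a polynomial-time map $\mathcal S$ from $\mathbb R^N$ to $\mathbb R^{N\times T}$, the same for all $\Pi\in\mathcal P$, with the following properties.*

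*(ii) Under Assumption 4(b), $\mathcal S(y)$ and $X$ are indistinguishable. If $\Pi$ is log-convex, Assumption 4(a) suffices.*

*(iii) If $\nu^*<0$, the total variation distance between the laws of $\mathcal S(y)$ and $X$ tends to zero.*

The condition in (i) implies $\nu<0$. Under Assumption 2 with $\alpha\ge1/2$, it says that $\|\beta\|^2$ is polynomially smaller than $\sqrt{N/T}$, the threshold of principal components. In that region any polynomial-time test $\mathcal A(X)$ has the same limiting power as $\mathcal A(\mathcal S(\hat y))$, which uses only $\hat y$. Under the conjecture this is a property of polynomial time alone: Theorems 1(v) and 3 show that exhaustive search can do strictly better when $\nu<0<\nu^*$.

The difficulty in proving (ii) is that the panel contains easily visible information about the loadings, whereas a planted clique instance reveals nothing about its clique. We first generate the visible information, as a finite sequence of increasingly noisy observations of the loadings and the factor. We then let the unknown clique select the loadings and the factor from their posterior law. A martingale argument shows that the pieces can be assembled with exactly Gaussian errors.

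**Theorem 3.** *Fix the factor and error laws in Assumptions 1 and 3, and let Assumption 4(a) hold. No polynomial-time procedure can perform any of the following tasks for every $G$ in Assumption 2. Here $\varepsilon$ is any sufficiently small positive constant.*

*(i) If $\nu<-2a$: test $\beta=0$ with power exceeding size by a fixed amount, or estimate the exponent consistently at both $(\alpha,b)$ and $(\alpha-\varepsilon,b)$.*

*(ii) If $\nu<-a$: estimate the exponent consistently at both $(\alpha,b)$ and $(\alpha-\varepsilon,b-2\varepsilon)$.*

*(iii) If $p\ge2$ and $\nu<-2a/p$: estimate $H_p$ with vanishing relative error.*

*(iv) If $\nu<0$: estimate $K$ with vanishing relative error.*

*The failure already occurs for laws $G$ on $[0,\infty)$ with exponential tails. If in addition $\nu^*<0$, each statement holds for all procedures and without Assumption 4.*

Theorems 1 and 3 match except on the boundaries. Because Theorem 2 loses no constant in $\eta$, it also describes what happens on the boundary in (iii). Write $\mathrm{He}_d$ for the probabilists' Hermite polynomials and $\mu_d(\Pi)$ for the moments of $\Pi$.

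**Proposition 1.** *In the setting of Theorem 2, let Assumption 4(b) hold. Suppose that $a>0$, $\gamma+2a<2b$ and $\nu=-2a/p$ for some $p\ge2$. Let $\Pi_0,\Pi_1\in\mathcal P$ have the same moments of order less than $p$, and suppose that*
$$
(N/p!)^{1/2}\,\eta^p\,\{\mu_p(\Pi_1)-\mu_p(\Pi_0)\}\to\lambda\in(0,\infty).
$$
*Among polynomial-time tests of $\Pi_0$ against $\Pi_1$, the smallest limiting sum of error probabilities is $2\Phi(-\lambda/2)$. It is attained by thresholding $\sum_i\mathrm{He}_p(\hat y_i)$.*

## 4 Examples

### 4.1 Example 1: square panels

Let $T=N$ and $1/2<\alpha<1$. Each task below is feasible when $b$ is less than the stated value. By Theorem 3 it is infeasible when $b$ is greater.

| Task | Critical $b$ | At $\alpha=0.7$ |
|---|---|---|
| Testing or marginal estimation, polynomial time | $2\alpha-\frac12$ | 0.90 |
| Joint estimation, polynomial time | $\frac32\alpha-\frac14$ | 0.80 |
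| Estimating $H_p$, polynomial time | $\alpha+(\alpha-\frac12)/p$ | $0.70+0.20/p$ |
| Counting, polynomial time | $\alpha$ | 0.70 |
| Counting, unlimited time | $\frac12(1+\alpha)$ | 0.85 |

Take $\alpha=0.7$. For $0.70<b<0.80$ we have $\|\beta\|^2\to0$, so principal components fail, yet $\tilde\alpha$ is consistent. For $0.80<b<0.85$ the exponent can be estimated, but not in polynomial time. For $0.85<b<0.90$ the dependence is detected in linear time, and no procedure can estimate its exponent without knowing its intensity.

### 4.2 Example 2: the value of serial dependence

GPYZ select a single lag. Theorem 2 shows how the lags should be combined. If $b>2a$, then $\kappa s^2\to0$ and $\hat f$ is asymptotically $\Gamma\bar x$. The statistic $\hat y$ then gives weight $\varphi_\tau$ to the covariance at lag $\tau$ between a unit and the average, and
$$
\eta^2\sim\kappa^2s^2\,T\sum_{\tau=-\infty}^{\infty}\varphi_\tau^2 .
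$$
Serial dependence in the factor therefore multiplies the effective length of the panel by $\sum_\tau\varphi_\tau^2$. For an AR(1) factor with coefficient $0.9$, the value in the simulations of GPYZ, this is about $9.5$.

## 5 Conclusions and discussion

Below the threshold of principal components, and under Assumption 4, regression on the filtered average retains everything about the loading distribution that polynomial time can extract. The resulting thresholds separate testing, measuring and counting. They show that the marginal approach of GPYZ reaches the polynomial-time limit for $\alpha>1/2$, and they give the cost of not knowing the intensity.

The results concern one Gaussian factor with serially independent errors. The thresholds allow an unknown $\Sigma$ and an unknown $\Gamma$. The exact equivalence requires $\Sigma=I$ and treats $\Gamma$ and the mean loading as known. Its extension to several factors, and the exact constant when $\Sigma$ is unknown, remain open.

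## Appendix A: Proofs of the main results

We write $A\lesssim B$ if $A\le N^{o(1)}B$ with probability tending to one, where the factor $N^{o(1)}$ is deterministic and common to all units. Two laws are *close* if their total variation distance tends to zero. The covariance of a random matrix is that of its vectorisation. We put $\bar s=\max(s,1)=N^{a+o(1)}$.

### A.1 Proof of Theorem 1

Chebyshev's inequality gives
$$
\sum_i\beta_i^p=\kappa^{p/2}N^\alpha\{\mu_p(G)+o_P(1)\},\qquad K=N^\alpha\{1-G\{0\}+o_P(1)\}.
$$
Let $\omega$ be a unit vector determined by $\beta$, $f$ and the errors outside the group of blocks in use. The errors at the dates in $\mathcal T_l$ are independent of $\beta$, $f$ and the variables $\omega'x_{t+\tau}$, $t\in\mathcal T_l$. Computing $c$ and $\sigma$ on $\mathcal T_l$, we therefore have
$$
c(\omega)=A\beta+\sigma(\omega)\Sigma^{1/2}z,\qquad A=\frac1n\sum_{t\in\mathcal T_l}f_t\,\omega'x_{t+\tau}, \tag{A.1}
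$$
where $z$ is standard normal and independent of $(\beta,A,\sigma)$.

Sample moments of $f$ converge, since its autocovariances are square summable. Hence $A=\omega'\beta\,(\varphi_\tau+o_P(1))+O_P(T^{-1/2})$ and $\sigma^2=O_P(\{1+(\omega'\beta)^2\}/T)$. If $T(\omega'\beta)^2\to\infty$ in probability, it follows that
$$
A=\varphi_\tau\,\omega'\beta\,(1+o_P(1)),\qquad \frac{\sigma^2}{\kappa A^2}=O_P\Big(\frac1{T\kappa\min\{1,(\omega'\beta)^2\}}\Big). \tag{A.2}
$$

*Parts (i)–(iii).* Let $p\ge1$ and $\nu>-2a/p$. Take $\omega=N^{-1/2}\mathbf 1$, so that $(\omega'\beta)^2$ is of order $N^{2a-b}$. Since $\gamma+2a-b\ge\nu+2a>0$, (A.2) applies, and its last bound is $O_P(N^{-\nu})$.

Expand $\sum_i\prod_l\{\beta_i+(\sigma_l/A_l)(\Sigma^{1/2}z_l)_i\}$. The $z_l$ are independent given $\beta$ and all the $(A_l,\sigma_l)$. The entrywise product of $j$ of the vectors $\Sigma^{1/2}z_l$ is centred. Its covariance is the $j$th entrywise power of $\Sigma$, whose norm is at most $\|\Sigma\|^j$. Relative to $\kappa^{p/2}N^\alpha$, a term with $j$ noise factors is therefore $O_P(N^{-(\alpha+j\nu)/2})$ for $1\le j<p$, and $O_P(N^{-(2a+p\nu)/2})$ for $j=p$. All these terms vanish, because $\alpha\ge2a$. With $\bar\beta=N^{-1}\sum_i\beta_i$, we obtain
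$$
D_p=(\varphi_\tau\bar\beta)^p\Big\{\sum_i\beta_i^p+o_P(\kappa^{p/2}N^\alpha)\Big\}.
$$
This proves the claims about the estimators. If $\beta=0$, then $D_1=O_P(T^{-1/2})$. Under the alternative $\sqrt T|D_1|$ is of order $N^{(\gamma+4a-2b)/2}$, and $\gamma+4a-2b\ge\nu+2a>0$. This proves the claim about the test.

*Part (iv).* By (A.1) and a union bound, with probability tending to one all coordinates of $\Sigma^{1/2}z$ are at most $\log N$ in absolute value, for every $\omega$ in the list. No unloaded unit is then counted.

Take $\omega=N^{-1/2}\mathbf 1$ if $\alpha>1/2$, and the coordinate vector of the first loaded unit otherwise. By (A.2), $\sigma^2/(\kappa A^2)=O_P(N^{-\nu})$. So every unit with $|v_i|\ge N^{-\nu/4}$ is counted. These units form a fraction $1-o_P(1)$ of the loaded units.

*Part (v).* Condition on $(\beta,f)$, and put $\hat\varphi=n^{-1}\sum_{\mathcal T_1}f_tf_{t+\tau}$. For fixed $\omega$, the difference
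$$
n^{-1}\sum_{t\in\mathcal T_1}(\omega'x_t)(\omega'x_{t+\tau})-\hat\varphi\,(\omega'\beta)^2
$$
is a normal variable of variance $O_P(\|\beta\|^2/T)$ plus an average of $n$ independent centred subexponential variables. Apply Bernstein's inequality and a union bound over the at most $N^K$ sets of size $K$. The difference is then uniformly $O_P(\|\beta\|\sqrt r+\sqrt r+r)$, where $r=K\log N/T$. When $\nu^*>0$, this is $o_P(\kappa N^\alpha)$.

The true support gives $(\omega'\beta)^2$ of order $\kappa N^\alpha$, and hence so does $\hat\omega_K$. The argument for (iv) now applies with $\nu^*$ in place of $\nu$. ∎

### A.2 Proof of Theorem 2

Throughout this proof $\nu<0$.

**Step 1: separating the average.** By (3.2), $\|v\|^2\lesssim N\rho$ and $N(\bar v-\rho)^2\lesssim\rho$. Replace $v$ by $v-(\bar v-\rho)\mathbf 1$ in the panel. Given $v$, the Kullback–Leibler divergence between the two panels is $\lesssim T\kappa$, by conditioning on $f$. It is also $\lesssim T\kappa^2s^2$, by Lemma 1(b) applied to the covariance $I+\Gamma\otimes\beta\beta'$. The smaller bound is $\lesssim N^\nu$, so the two panels are close. We may therefore assume that
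$$
X=N^{-1/2}\mathbf 1w_0'+PX^\circ,\qquad w_0=\sqrt\kappa\,sf+z_0,\qquad X^\circ=\sqrt\kappa\,(v-\rho\mathbf 1)f'+Z, \tag{A.3}
$$
where $z_0$ and $Z$ are independent and standard normal.

Let $C_0\ge1$ be a constant bounding $\|\Gamma\|$. Write
$$
\sqrt\kappa f=h+\theta g,\qquad h=\sqrt\kappa\,\mathbb E(f\mid w_0),\qquad \theta^2=\frac{C_0\kappa}{1+\kappa s^2}.
$$
The vector $g$ is centred Gaussian and independent of $w_0$, and its covariance is at most $I$. The vector $h$ is a positive multiple of $\hat f$. Its covariance $\kappa^2s^2\Gamma^2(I+\kappa s^2\Gamma)^{-1}$ has trace $\eta^2$ and norm at most $C_0^2\kappa^2s^2/(1+\kappa s^2)$. Jensen's inequality, applied to the eigenvalues of $\Gamma$, gives $\eta^2\ge T\kappa^2s^2/(1+\kappa s^2)$. Consequently
$$
\|h\|^2=\eta^2\{1+O_P(T^{-1/2})\},\qquad \eta\lesssim N^{\nu/2},\qquad \theta^2\bar s\sqrt T\lesssim N^{\nu/2}. \tag{A.4}
$$
We shall also use the following consequence of (3.2):
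$$
\mathbb E|v_i-\rho|^d\le\rho(2\ell)^d,\qquad d\ge1. \tag{A.5}
$$

**Step 2: proof of (i).** Under (A.3), $\hat y=t\,P(v-\rho\mathbf 1)+z$. Here $z$ is standard normal, $t=\|h\|+\theta g'h/\|h\|$, and $t,v,z$ are independent. Since $\eta^2=O(T\kappa)$, we have $t=\eta+O_P(\sqrt\kappa)$.

Dropping $P$ shifts the conditional mean by a vector of length $|t|\sqrt N|\bar v-\rho|=o_P(1)$, so it gives a close law. Given $t$, Lemma 1(a) and (A.5) bound the chi-square divergence of one coordinate from $y_i$:
$$
N\chi^2\lesssim s^2\kappa(\eta^2+\kappa)\lesssim T\kappa^2s^2\lesssim N^{\gamma+2a-2b}.
$$
This proves (i).

**Step 3: the simulator.** Fix $0<\delta<\min(1,\gamma,|\nu|)/20$. If $\nu^*<0$, require also $\delta<|\nu^*|/20$. Put $\epsilon_N=N^{-\delta}$ and
$$
q_1=\eta\sqrt{1+4\epsilon_N},\qquad r_j=N^\delta\theta\bar s\,q_j,\qquad q_{j+1}=N^\delta\theta\sqrt T\,r_j .
$$
By (A.4), $q_{j+1}/q_j\lesssim N^{-8\delta}$. Choose a fixed $L\ge2$ such that $\eta^L\le N^{-1}$ and $r_L\le(NT)^{-1}$ for large $N$. Put $\eta_*^2=\sum_{j\le L}q_j^2$, so that $\eta_*=\eta\{1+O(\epsilon_N)\}$.

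The simulator adds $\eta\rho$ to each $y_i$ and applies Lemma 3. The result $y^*$ is close in law to $\eta_*v+z$, and we treat it as having exactly that law. With $e=(q_1,\dots,q_L)'/\eta_*$, it replaces each $y_i^*$ by the $L$-vector $ey_i^*+N(0,I-ee')$. It also draws $w_0$ and $g$ from their known laws and generates noisy observations of $g$. This produces
$$
y^{(j)}=q_jv+z^{(j)},\qquad w^{(j)}=r_jg+\tilde z^{(j)},\qquad j=1,\dots,L, \tag{A.6}
$$
where the noise vectors are standard normal, mutually independent and independent of $(v,g,w_0)$. We call $w_0$, together with the $y^{(j)}$ and $w^{(j)}$, the *record*.

Let $\hat\psi=\hat\psi_{\eta_*}$ be the estimated posterior mean function of Lemma 2, computed from $y^{(1)}$. Put $\hat v_0=\rho\mathbf 1$, $\hat g_0=0$ and
$$
\hat v_j=\hat\psi\Big(\sum_{l\le j}q_ly^{(l)}/\eta_*\Big),\qquad \hat g_j=\mathbb E(g\mid w^{(1)},\dots,w^{(j)}),
$$
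where $\hat\psi$ acts on each coordinate. With probability tending to one, all its arguments lie in $[-\log N,\log N]$. For $j=L$ the argument is $y^*$, which is sufficient for $v$. Lemma 2(b) gives
$$
\|\hat v_j-\hat v_{j-1}\|\lesssim s\,q_j,\qquad \max_i|\hat v_{L,i}-\mathbb E(v_i\mid\text{record})|^2\lesssim s/N. \tag{A.7}
$$
Let $V_j\preceq I$ be the covariance of $g$ given $w^{(1)},\dots,w^{(j)}$. The increment $\hat g_j-\hat g_{j-1}$ has covariance $r_j^2V_{j-1}^2(I+r_j^2V_{j-1})^{-1}\preceq r_j^2I$. Hence
$$
\|\hat g_j-\hat g_{j-1}\|\lesssim r_j\sqrt T. \tag{A.8}
$$

From the record, form
$$
M=\Big(\frac{y^{(1)}}{q_1}-\hat v_0\Big)h'+\theta\sum_{j=1}^L(\hat v_j-\hat v_{j-1})\frac{w^{(j)\prime}}{r_j}+\theta\sum_{j=2}^L\Big(\frac{y^{(j)}}{q_j}-\hat v_L\Big)(\hat g_{j-1}-\hat g_{j-2})'.
$$
Substituting (A.6) and summing the increments gives the identity
$$
M+\theta(v-\hat v_L)(g-\hat g_{L-1})'=(v-\rho\mathbf 1)(h+\theta g)'+\sum_{l=1}^{2L}\Xi_l, \tag{A.9}
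$$
where
$$
\Xi_1=\frac{z^{(1)}h'}{q_1},\qquad \Xi_{2j}=\frac{\theta(\hat v_j-\hat v_{j-1})\tilde z^{(j)\prime}}{r_j},\qquad \Xi_{2j-1}=\frac{\theta z^{(j)}(\hat g_{j-1}-\hat g_{j-2})'}{q_j}\quad(j\ge2).
$$
Start from $\mathcal F_0=\sigma(v,g,w_0)$, and reveal $z^{(1)},\tilde z^{(1)},z^{(2)},\tilde z^{(2)},\dots$ in this order. Each $\Xi_l$ is linear in the newly revealed vector, with coefficients determined by the past. It is therefore conditionally $N(0,C_l)$. Moreover, $C_l$ can be computed from the record.

By (A.4), $\|C_1\|=\|h\|^2/q_1^2\le1-3\epsilon_N$ with probability tending to one. By (A.7) and (A.8), $\|C_l\|\lesssim N^{-2\delta}$ for $l\ge2$. Thus, with probability tending to one,
$$
\bar C:=\sum_{l=1}^{2L}C_l\preceq(1-2\epsilon_N)I. \tag{A.10}
$$
The simulator draws $\Xi_0\sim N(0,I-\bar C)$ and returns
$$
\mathcal S(y)=N^{-1/2}\mathbf 1w_0'+P(M+\Xi_0).
$$
Here and below the output is zero if some step is undefined. The construction takes polynomial time and uses $\Pi$ only through $\rho$.

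**Step 4: proof of (ii).** Lemma 5 converts an instance of the planted problem into a matrix $W$. We may take $W=Z_*$ under the null and $W=\mu_*\xi\zeta'+Z_*$ under the alternative.

Independently of $W$, generate a record under $\Pi$, and discard the $v$ and $g$ used to generate it. Given the record, draw the matrix $R_1$ of Lemma 6 with $m=\hat v_L$; this is permitted by (A.7). Draw also a $T\times n_2$ matrix $R_2$ with independent columns
$$
N\big((\hat g_L-\hat g_{L-1})/k_2,\;V_L/k_2\big).
$$
We have $\|R_1\|^2\lesssim\bar sN^{2\delta}$. The usual norm bound for Gaussian matrices and (A.8) give $\|R_2\|^2\lesssim T/k_2\lesssim\sqrt TN^\delta$. The conditional covariance $C_*$ of $\theta R_1Z_*R_2'/\mu_*$ therefore satisfies
$$
\|C_*\|\lesssim\theta^2\bar s\sqrt T\,N^{3\delta}\lesssim N^{-7\delta}.
$$
By (A.10), $\bar C+C_*\preceq I$ with probability tending to one. The reduction forms
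$$
Y=M+\frac\theta{\mu_*}R_1WR_2'+N(0,I-\bar C-C_*)
$$
and returns $N^{-1/2}\mathbf 1w_0'+PY$.

Under the null, given the record and $(R_1,R_2)$, the matrix $Y$ is $M+N(0,I-\bar C)$. The output is therefore close to $\mathcal S(y)$.

Under the alternative, define
$$
v=\hat v_L+R_1\xi,\qquad g=\hat g_{L-1}+R_2\zeta .
$$
Given the record and $(\xi,\zeta)$, these vectors are independent. The vector $g$ has its posterior law $N(\hat g_L,V_L)$. By Lemma 6, $v$ has its posterior law after a modification on an event of vanishing probability. Hence $(v,g,\text{record})$ has the same joint law as in Step 3. In particular, the noise vectors defined from this new pair by (A.6) are again independent, standard normal and independent of $(v,g,w_0)$.

By (A.9), outside the exceptional event,
$$
Y=(v-\rho\mathbf 1)(h+\theta g)'+\sum_{l=1}^{2L}\Xi_l+\frac\theta{\mu_*}R_1Z_*R_2'+N(0,I-\bar C-C_*).
$$
Add $(R_1,R_2,\xi,\zeta)$ to $\mathcal F_{2L}$, and regard the term in $Z_*$ as increment number $2L+1$. By Lemma 4, the total noise equals, with probability tending to one, a standard normal matrix independent of $(v,g,w_0)$. So $(w_0,Y)$ is close to $(w_0,X^\circ)$, and the output is close to $X$.

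A polynomial-time test separating $X$ from $\mathcal S(y)$ would thus separate the two hypotheses of the planted problem. This proves (ii).

**Step 5: proof of (iii).** By (A.9) and Lemma 4, adding $\theta(v-\hat v_L)(g-\hat g_{L-1})'$ to $M+\Xi_0$ turns the simulated panel into one that is close to $X$. We show that this addition cannot be detected, given a record that satisfies the bounds of Step 3.

Put $u=v-\hat v_L$ and $\vartheta^2=\theta^2/\epsilon_N$. Under the posterior, the $u_i$ are independent and bounded by $N^{o(1)}$. The posterior density of $v_i$ relative to $\Pi$ is $1+o(1)$, so $\mathbb Eu_i^2\lesssim\rho$. Also $\|\mathbb Eu\|^2\lesssim s$ by (A.7).

The covariance of $\Xi_0$ is at least $\epsilon_NI$. Since $\vartheta\|u\|\|\hat g_L-\hat g_{L-1}\|\to0$, we may replace $\hat g_{L-1}$ by $\hat g_L$. As $V_L\preceq I$, data processing reduces the problem to showing that $\vartheta ug_0'+Z$ is close to $Z$, where $g_0\sim N(0,I_T)$.

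Condition on $\|u\|^2\le N^{\alpha+\delta}$ and on the value of $\|g_0\|^2$, assumed to be at most $2T$. Both restrictions hold with probability tending to one. For independent uniform vectors $g_0,g_0^\dagger$ on such a sphere,
$$
\mathbb E\exp(t\,g_0'g_0^\dagger)\le\exp\{2T\min(t^2,|t|)\}.
$$
Let $J=u'u^\dagger$, where $u$ and $u^\dagger$ are independent posterior draws without the norm restriction. The second moment of the likelihood ratio is at most
$$
(1+o(1))\,\mathbb E\Big[\exp\{2T\min(\vartheta^4J^2,\vartheta^2|J|)\};\ |J|\le N^{\alpha+\delta}\Big]. \tag{A.11}
$$
Now $T\vartheta^4\bar s^2\lesssim N^{\nu+2\delta}$ and $T\vartheta^2\min(1,\vartheta^2N^{\alpha+\delta})\lesssim N^{\nu^*+3\delta}$. So the exponent in (A.11) is at most $N^{-10\delta}Q$, where $Q=\min(J^2/\bar s^2,|J|)$.

The variable $J$ is a sum of independent terms bounded by $N^{o(1)}$. Its mean is $\lesssim s$ and its variance is $\lesssim s^2$. Bernstein's inequality gives $\Pr(Q>x)\le2\exp(-N^{-\delta}x)$ for $x\ge N^{2\delta}$. Hence (A.11) is at most $1+o(1)$, which proves (iii). ∎

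### A.3 Proof of Theorem 3

Choose a constant $c>0$ with $\Sigma\succeq c^2I$. Take a panel with identity error covariance, multiply it by $c$, and add independent $N(0,\Sigma-c^2I)$ columns. This gives error covariance $\Sigma$ and only rescales $G$. We may therefore assume $\Sigma=I$.

Let $G_0\{d\}=2^{-d-2}/d$ for integers $d\ge1$, with the remaining mass at zero. For $p\ge2$ and a small $\varepsilon_p>0$, put
$$
G_p\{d\}=G_0\{d\}+\varepsilon_p(-1)^d\binom pd .
$$
The laws $G_0$ and $G_p$ have the same moments of order less than $p$. Their $p$th moments differ, and so do their masses at zero.

In the corresponding laws of $v_i$, move the mass above $\ell$ to zero. This changes the panel by at most $N2^{-\ell}$ in total variation, and it preserves the moment identities. For $G_0$ the ratios are $t_1<1/6$ and $t_d=(d-1)/(2d)$ for $d\ge2$. The resulting law is therefore log-convex, and so is the law obtained from $G_p$ when $\varepsilon_p$ is small.

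Consider any two log-convex members of $\mathcal P$ that have the same moments of order less than $p$. By Lemma 1(a) and (A.5), their scalar experiments satisfy
$$
N\chi^2\lesssim s^2\eta^{2p}\lesssim N^{2a+p\nu}. \tag{A.12}
$$
If $\nu<-2a/p$, the two laws of $y$ are close. Since the simulator is the same for both, Theorem 2(ii) makes the two panels indistinguishable. If $\nu^*<0$, Theorem 2(iii) makes them close.

*Parts (iii) and (iv).* Apply this to $G_0$ and $G_p$. For (iv), take $p$ so large that $2a+p\nu<0$. Each of $N^{(p-1)\alpha}H_p$ and $N^{-\alpha}K$ has different positive limits under the two laws. An estimator with vanishing relative error would distinguish the panels.

*Part (ii).* Note that $\nu<0$ forces $b>0$. For small $\varepsilon$, the assumed strict inequalities also hold at $(\alpha-\varepsilon,b-2\varepsilon)$. Use $G_0$ at both points, and express both sets of loadings in units of $N^{-(b-2\varepsilon)/2}$. The two laws are log-convex, with lattice steps $1$ and $N^{-\varepsilon}$, and they have the same mean. Now apply (A.12) with $p=2$ at $(\alpha-\varepsilon,b-2\varepsilon)$.

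*Part (i).* By (A.12) with $p=2$, the panel with law $G_0$ is indistinguishable from the panel with $v_i\equiv\rho$, and close to it if $\nu^*<0$. The condition $\nu<-2a$ forces $b>2a$, and hence $\gamma+4a-2b<0$. By Lemma 1(b), the divergence of the latter panel from pure noise is $O(T\kappa^2s^4)=o(1)$. The same argument applies at $(\alpha-\varepsilon,b)$. Both claims follow. ∎

### A.4 Proof of Proposition 1

By Theorem 2(i) and (ii), it is enough to treat the scalar experiment. Let $p_0$ and $p_1$ be the densities of $y_i$ relative to the standard normal law. Their Hermite expansions and (A.5) give
$$
\sqrt N(p_1-p_0)\to\lambda\,\mathrm{He}_p/\sqrt{p!}
$$
in mean square under that law. Indeed, the terms of degree above $p$ have squared norm $\lesssim s^2\eta^{2p+2}\lesssim N^\nu$.

For large $N$ we have $1/2\le p_0(y)\le e^{|y|}$, and $p_0\to1$ pointwise. By dominated convergence, $\sqrt N(p_1/p_0-1)-\lambda\,\mathrm{He}_p/\sqrt{p!}$ tends to zero in mean square under $\Pi_0$. In particular $N(p_1/p_0-1)^2$ is uniformly integrable. A second-order expansion of the logarithm shows that the log-likelihood ratio equals
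$$
\frac\lambda{\sqrt{Np!}}\sum_i\{\mathrm{He}_p(y_i)-\mathbb E_0\mathrm{He}_p(y_i)\}-\frac{\lambda^2}2+o_P(1).
$$
Under $\Pi_0$ this converges to $N(-\lambda^2/2,\lambda^2)$. Le Cam's lemmas and the Neyman–Pearson lemma complete the proof. ∎

## Appendix B: Some lemmas

Lemmas 2, 3, 5 and 6 use the setting and the constants of Section A.2.

**Lemma 1.** *(a) Let $U_0,U_1$ be bounded and centred, and let $z$ be an independent standard normal variable. The chi-square divergence of $U_1+z$ from $U_0+z$ is at most*
$$
e^{\mathbb EU_0^2/2}\sum_{d\ge2}(\mathbb EU_1^d-\mathbb EU_0^d)^2/d!.
$$
*(b) If $A,B\succeq I$, the Kullback–Leibler divergence of $N(0,A)$ from $N(0,B)$ is at most $\|A-B\|_F^2/2$.*

Call $tv_i+z_i$ an observation at level $t$. Its density relative to the standard normal law, and the posterior mean of $v_i$, are
$$
\Lambda_t(y)=\sum_{d\ge0}\frac{t^d\mu_d}{d!}\mathrm{He}_d(y),\qquad \psi_t=\frac{\partial_y\Lambda_t}{t\Lambda_t},
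$$
where $\mu_d=\mu_d(\Pi)$. Suppose we have at least $N/3$ observations at a level $t_0\in[\eta,2\eta]$. Put $\hat\mu_0=1$ and $\hat\mu_1=\rho$. For $2\le d\le L$, let $\hat\mu_d$ be the sample mean of $t_0^{-d}\mathrm{He}_d$, clipped to $[-\rho\ell^d,\rho\ell^d]$. Put $\hat\mu_d=0$ for $d>L$. Define $\hat\Lambda_t$ and $\hat\psi_t$ by substituting these values, and let $\Delta_t=\Lambda_t/\hat\Lambda_t-1$.

**Lemma 2.** *Uniformly over $|y|\le\log N$ and $t\in[\eta,2\eta]$:*

*(a) $|\hat\Lambda_t-1|+|t\partial_t\hat\Lambda_t|\lesssim\eta$ and $|\Delta_t|+|t\partial_t\Delta_t|\lesssim N^{-1/2}$;*

*(b) $|\hat\psi_t-\rho|+|\partial_y\hat\psi_t|\lesssim\rho\eta$ and $|\hat\psi_t-\psi_t|^2\lesssim s/N$.*

**Lemma 3.** *A polynomial-time map, the same for all $\Pi\in\mathcal P$, turns $N$ independent observations at level $\eta$ into a vector that is close in law to $N$ independent observations at level $\eta_*$.*

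**Lemma 4.** *Let $\Xi_1,\dots,\Xi_m$ be adapted to $\mathcal F_0\subset\dots\subset\mathcal F_m$, with $\Xi_l\sim N(0,C_l)$ given $\mathcal F_{l-1}$. On the event $\sum_lC_l\preceq I$, let $\Xi_0\sim N(0,I-\sum_lC_l)$ given $\mathcal F_m$. On that event, $\sum_{l=0}^m\Xi_l$ coincides with a standard normal vector that is independent of $\mathcal F_0$.*

**Lemma 5.** *Let $k_1=[N^{1/2-\delta}]$, $k_2=[T^{1/2}N^{-\delta}]$, $n_1=k_1\lceil N/k_1\rceil$ and $n_2=T$. Either problem in Assumption 4 can be mapped in polynomial time to a matrix $W$ that is close to $Z_*$ under the null and to $\mu_*\xi\zeta'+Z_*$ under the alternative. Here $\xi$ and $\zeta$ indicate the planted rows and columns, $Z_*$ is standard normal and independent of them, and $\mu_*$ is of order $1/\log N$.*

*If $T=N$, the same holds for the planted clique problem with $N$ vertices and clique size $k_1$, with $n_1=n_2=4N$ and $\xi=\zeta$.*

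**Lemma 6.** *Fix $y^*$ with $\max_i|y_i^*|\le\log N$, and let $\pi_i$ be the posterior law of $v_i$ at level $\eta_*$. Let $m\in\mathbb R^N$ satisfy $\max_i|m_i-\psi_{\eta_*}(y_i^*)|^2\lesssim s/N$. Suppose that the rows are grouped as in Assumption 4(b), or that $\Pi$ is log-convex. One can draw in polynomial time an $N\times n_1$ matrix $R_1$ with $\|R_1\|^2\lesssim\bar sN^{2\delta}$ such that the law of $m+R_1\xi$ is close to $\bigotimes_i\pi_i$, uniformly over $y^*$ and the possible values of $\xi$.*

## Appendix C: Proofs of the lemmas

**Proof of Lemma 1.** Part (a) is a standard moment comparison; see Cai and Low (2011) and Wu and Yang (2020). Relative to the standard normal law, $U_j+z$ has density
$$
\mathbb Ee^{U_jy-U_j^2/2}=\sum_d\mathbb EU_j^d\,\mathrm{He}_d(y)/d!.
$$
For $j=0$ this is at least $e^{-\mathbb EU_0^2/2}$, by Jensen's inequality. Orthogonality of the Hermite polynomials gives the bound.

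For (b), the divergences in the two directions sum to $\frac12\operatorname{tr}\{(A-B)B^{-1}(A-B)A^{-1}\}$. This is at most $\|A-B\|_F^2/2$. ∎

**Proof of Lemma 2.** Apply Cauchy's estimate to $e^{wy-w^2/2}$ on the circle $|w|=1/\log N$. It gives $|\mathrm{He}_d(y)|/d!\le5\log^dN$ for $|y|\le\log N$.

We have $|\mu_d|\le\rho\ell^d$ for $d\ge1$. For an observation at level $t_0$, $\mathrm{He}_d$ has mean $t_0^d\mu_d$ and, for fixed $d$, bounded variance. Hence
$$
|\hat\mu_d-\mu_d|\lesssim\min(\rho,\;N^{-1/2}\eta^{-d}),\qquad 2\le d\le L .
$$
The terms with $d>L$ contribute $\lesssim\rho\eta^L\le\rho/N$ to each of $\Lambda_t$, $t\partial_t\Lambda_t$ and $t^{-1}\partial_y\Lambda_t$. Since $t\partial_t$ multiplies the $d$th term by $d$, part (a) follows term by term.

For (b), the numerator of $\hat\psi_t$ is
$$
t^{-1}\partial_y\hat\Lambda_t=\rho+\sum_{d=2}^L\frac{t^{d-1}\hat\mu_d}{(d-1)!}\mathrm{He}_{d-1}(y).
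$$
The sum, the difference $\hat\Lambda_t-1$, and the $y$-derivatives of both are $\lesssim\rho\eta$. This gives the first bound. The error in the numerator is
$$
\lesssim\min(\rho\eta,\;N^{-1/2}\eta^{-1})+\rho/N\le2(\rho N^{-1/2})^{1/2}=2(s/N)^{1/2}.
$$
By (a), the error in the denominator contributes $\lesssim\rho N^{-1/2}\le(s/N)^{1/2}$. ∎

**Proof of Lemma 3.** We use two successive half-sample steps, as in Nussbaum (1996). Compute $\hat\Lambda$ from the first half. Keep an observation $y$ in the second half with probability
$$
(1-\epsilon_N)\,\frac{\hat\Lambda_{\eta_*}(y)}{\hat\Lambda_\eta(y)}\,1\{|y|\le\log N\}.
$$
This lies in $[0,1]$ by Lemma 2(a), because $\eta_*/\eta=1+O(\epsilon_N)$. Replace each rejected observation by a fresh draw on $[-\log N,\log N]$ with relative density proportional to $\hat\Lambda_{\eta_*}$.

On that interval the output has relative density
$$
(1-\epsilon_N)\hat\Lambda_{\eta_*}(1+\Delta_\eta)+c\,\hat\Lambda_{\eta_*}
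=\Lambda_{\eta_*}+\hat\Lambda_{\eta_*}\big\{c-\epsilon_N+(1-\epsilon_N)\Delta_\eta-\Delta_{\eta_*}\big\}
$$
for a constant $c$. Lemma 2(a) gives $|(1-\epsilon_N)\Delta_\eta-\Delta_{\eta_*}|\lesssim\epsilon_NN^{-1/2}$. The target law puts less mass outside the interval than any power of $1/N$. Integrating the display therefore gives $|c-\epsilon_N|\lesssim\epsilon_NN^{-1/2}$.

The squared Hellinger distance per observation is thus $\lesssim\epsilon_N^2/N$, which is $o(1/N)$. So the two halves are close to independent samples at levels $\eta$ and $\eta_*$. Now compute $\hat\Lambda$ from the transformed second half, and transform the first half in the same way. ∎

**Proof of Lemma 4.** Completing a conditional variance is a classical device in martingale limit theory; see Bolthausen (1982). Multiply $\Xi_l$ and $C_l$ by the $\mathcal F_{l-1}$-measurable indicator of $C_1+\dots+C_l\preceq I$. Outside the stated event, draw $\Xi_0$ with the covariance that completes the modified sum to $I$. Nothing changes on the event, and now $\sum_lC_l\preceq I$ always holds.

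For fixed $u$, the products $\prod_{j=1}^l\exp(\mathrm iu'\Xi_j+u'C_ju/2)$ form a bounded martingale. Conditioning first on $\mathcal F_m$ gives
$$
\mathbb E\Big[e^{\mathrm iu'\sum_{l=0}^m\Xi_l}\,\Big|\,\mathcal F_0\Big]
=e^{-\|u\|^2/2}\,\mathbb E\Big[\prod_{l=1}^me^{\mathrm iu'\Xi_l+u'C_lu/2}\,\Big|\,\mathcal F_0\Big]=e^{-\|u\|^2/2}.
$$
∎

**Proof of Lemma 5.** The constructions follow Ma and Wu (2015) and Brennan, Bresler and Huleihel (2019). Let $\mu_*=1/(2\log N)$, and let $Q_1$ be $N(\mu_*,1)$ conditioned on $(-\infty,\log N]$. Its density relative to $N(0,1)$ is at most $e^{1/2}+o(1)<2$. So $Q_0=2N(0,1)-Q_1$ is a probability law. Replace each bit $j$ by an independent draw from $Q_j$. A fair bit becomes exactly standard normal. A planted bit becomes $N(\mu_*,1)$, up to an error smaller than any power of $1/N$.

Given a graph, embed its vertices at random among $4N$ vertices, and fill in the other edges with fair bits. Draw $B\sim\mathrm{Bin}(4N,1/2)$. Put ones on the diagonal at the embedded vertices and at $\max(B-N,0)$ other random vertices, and zeros elsewhere.

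Given the position of the clique, the diagonal is independent of the edges and exchangeable outside the clique. Its number of ones outside the clique is close in law to $B-k_1$. This is close to $\mathrm{Bin}(4N-k_1,1/2)$, since $k_1=o(\sqrt N)$. Under the null the same argument applies with an empty clique. So the upper triangle, including the diagonal, is close to an array of independent bits that are fair outside the clique.

Convert these bits to normal variables $A_{ij}$ as above. With independent standard normal $z_{ij}$, put $W_{ij}=(A_{ij}+z_{ij})/\sqrt2$ for $i\le j$ and $W_{ji}=(A_{ij}-z_{ij})/\sqrt2$ for $i<j$. This gives the claim, with $\mu_*$ divided by $\sqrt2$. ∎

**Proof of Lemma 6.** The use of a design matrix to spread a planted signal is due to Brennan and Bresler (2020); here its entries are drawn from the posterior. The density of $\pi_i$ relative to $\Pi$ is proportional to $\exp(\eta_*vy_i^*-\eta_*^2v^2/2)$, and is therefore $1+o(1)$ uniformly. So $\pi_i$ can be sampled by rejection, and its variance is $\lesssim\rho$.

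*Grouped rows.* Divide the units into $k_1$ blocks of size at most $\lceil N/k_1\rceil$, one block for each group. If unit $i$ belongs to the block of the group that contains $j$, put $(R_1)_{ij}=V_{ij}-m_i$, with independent $V_{ij}\sim\pi_i$. Set the other entries to zero. Since $\xi$ selects one index from each group, $m+R_1\xi$ has law $\bigotimes_i\pi_i$.

*Log-convex $\Pi$.* We use the following theorem of Warde and Katti (1971): a law on the nonnegative integers with positive masses and nondecreasing successive ratios is infinitely divisible. Its convolution roots are again supported on the nonnegative integers.

The successive ratios of $\pi_i$ are $t_d\exp\{c\eta_*y_i^*-c^2\eta_*^2(d-\frac12)\}$. Because $\eta_*$ is polynomially small, they are nondecreasing and at most $3/4$. Extend $\pi_i$ beyond $\ell c$ with constant ratio $3/4$, and normalise. The added mass is at most $3(3/4)^\ell$, which is smaller than any power of $1/N$.

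Take the $k_1$th convolution root of the extended law and condition it on $[0,\ell c]$. The root puts no more mass beyond $\ell c$ than the extended law does. So the $k_1$-fold convolution of the conditioned root agrees with $\pi_i$ in total variation, in mean and in variance, up to errors smaller than any power of $1/N$. The masses of the conditioned root are obtained in polynomial time from the first $\ell+1$ coefficients of the $k_1$th root of the generating function. If $\Pi$ is a point mass, use the point mass at $\rho/k_1$.

Draw the $V_{ij}$ independently from these roots, and put $(R_1)_{ij}=V_{ij}-m_i/k_1$. Since $\xi$ has exactly $k_1$ ones, $m+R_1\xi$ has the required law.

*The norm.* In both constructions,
$$
\|\mathbb ER_1\|\lesssim(s/N)^{1/2}\,N/k_1\lesssim\sqrt s\,N^\delta .
$$
The entries of $R_1-\mathbb ER_1$ are independent and bounded by $2\ell$. The sum of their variances along any row or column is at most some $\sigma^2\lesssim\rho N/k_1\lesssim sN^\delta$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) gives
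$$
\Pr(\|R_1-\mathbb ER_1\|>x)\le(N+n_1)\exp\Big(-\frac{x^2}{2\sigma^2+4\ell x/3}\Big).
$$
Hence $\|R_1\|^2\lesssim\bar sN^{2\delta}$. ∎
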